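# The price of hierarchical histograms in three and more dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of the energy of a histogram with $k$ boxes can be captured by a *hierarchical* histogram, i.e., one obtained from recursive axis-parallel cuts. In two dimensions, $O(k)$ pieces capture everything. Hegde, Indyk, and Schmidt build their approximate projections on this fact and remark that their approach extends to every constant dimension $\gamma$. We show that for $\gamma\ge3$, no projection onto hierarchical histograms with $k^{1+o(1)}$ pieces achieves a constant head approximation ratio against general $k$-histograms, whatever its running time. With $O(k)$ pieces and $\gamma$ fixed, the captured fraction can be as small as $(\log k)^{-\gamma+O(\gamma/\log\gamma)}$, while a fraction $\Omega((\log k)^{-(\gamma-2)})$ is always attainable. The exponent is therefore tight to first order in $\gamma$. For $\gamma=3$ we determine it exactly: the worst-case fraction is $(\log k)^{-1+o(1)}$.

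## 1 Introduction

Histograms describe an array by a few boxes on which it is constant. Optimizing over all tilings by boxes is difficult, so algorithms usually search over hierarchical tilings, which admit dynamic programs. In the plane, this restriction costs only a constant factor in the number of pieces.

Hegde, Indyk, and Schmidt [8] use this reduction in their framework for recovery from a union of subspaces. The framework asks for two approximate projections. A *tail* projection must nearly minimize the approximation error, while a *head* projection only has to retain a constant fraction of the optimal energy. They construct both for 2D histograms. They also remark that the approach carries over to $\gamma$ dimensions, where it would replace the $\log^\gamma d$ factor in the sample complexity of wavelet methods by $\log d$. Here $d$ is the size of the array.

For $\gamma\geq3$, representing a tiling *exactly* by a hierarchical one can require polynomially more pieces [9, 10]. But a head projection is a much weaker object. It may abandon almost all boxes, cut others into fragments, and choose its cuts according to where the energy lies. This raises the following question: Can a small hierarchical histogram always capture a constant fraction of a general one, and if not, how small can the fraction be?

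We show that the loss is a power of $\log k$ whose exponent is asymptotically the full dimension. Our contributions are as follows:

1. We give a framework that converts a search game on the integer lattice into histograms that are nearly orthogonal to all small hierarchical histograms.

2. We instantiate the framework with a game on permutations. For fixed $\gamma$ and $O(k)$ output pieces, this gives a loss of $(\log k)^{\gamma-O(\gamma/\log\gamma)}$. A simple construction with loss $O((\log k)^{\gamma-2})$ shows that the exponent is asymptotically optimal.

3. We give a second instantiation that attains the optimal exponent in three dimensions.

**Outline of the paper.** Section 2 states the results and discusses earlier work. Section 3 presents the framework, and Section 4 constructs the hard histograms. The appendices contain the deferred proofs.

## 2 Our contributions

We view a vector $b\in\mathbb R^d$ as an array on the grid $[N]^\gamma$, so $d=N^\gamma$. A *box* is a product of intervals. A partition of the grid into boxes, called *cells*, defines the subspace $U$ of arrays that are constant on each cell. The orthogonal projection onto $U$ satisfies

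$$\|P_Ub\|^2=\sum_{\text{cells }C}\frac1{|C|}\Big(\sum_{x\in C}b_x\Big)^2. \tag{1}$$

Let $\mathbb U_k$ be the set of such subspaces with at most $k$ cells. Their elements are *$k$-histograms*. A partition is *hierarchical* if it arises from the grid by repeatedly splitting one cell with an axis-parallel hyperplane. Let $\mathbb H_K\subseteq\mathbb U_K$ consist of the subspaces of hierarchical partitions. Logarithms have base 2. The dimension $\gamma$ is fixed, and constant factors may depend on it.

**Definition 1** (Captured fraction)**.** *Let $\eta_\gamma(k,K)$ be the infimum, over all $N$ and all $b$ for which the denominator is nonzero, of*

$$\frac{\max_{U\in\mathbb H_K}\|P_Ub\|^2}{\max_{U\in\mathbb U_k}\|P_Ub\|^2}.$$

In the terminology of [8], a $(c_{\mathcal H},\mathbb U_k,\mathbb H_K)$-approximate head projection exists on every grid exactly when $c_{\mathcal H}^2\le\eta_\gamma(k,K)$.

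### 2.1 Limits of hierarchical head projections

Set $\kappa(3)=1$, and for $\gamma\ge4$ set

$$\kappa(\gamma)=\max\left\{\Big\lfloor\frac\gamma2\Big\rfloor-1,\ \frac{\log\big((\gamma-1)!/2^{\gamma-2}\big)}{\log(\gamma-1)}\right\}.$$

The inequality $g!\ge(g/e)^g$ gives

$$\kappa(\gamma)\ge(\gamma-1)\Big(1-\frac{\log 2e}{\log(\gamma-1)}\Big)=\gamma-O\Big(\frac{\gamma}{\log\gamma}\Big),$$

with an absolute implied constant. Our main result is the following.

**Theorem 2.** *Let $\gamma\ge3$ and $0<\delta<1$. There is a constant $C=C(\gamma,\delta)$ such that for all integers $k,t\ge2$, there is a nonzero $k$-histogram $b$ on a grid with $N\le k^2$ that satisfies*

$$\|P_Ub\|^2\le C\left(\frac{\log(t\log k)}{\log k}\right)^{\kappa(\gamma)-\delta}\|b\|^2\qquad\text{for every }U\in\mathbb H_{tk}.$$

The hard vector is itself a $k$-histogram, so the theorem bounds $\eta_\gamma(k,tk)$. It also constrains estimators. For $t=k^{o(1)}$, every hierarchical histogram $\hat\theta$ with at most $tk$ pieces has $\|\hat\theta-b\|\ge(1-o(1))\|b\|$. Thus even with complete, noiseless observations, such an estimate is asymptotically no better than the zero vector.

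### 2.2 A nearly matching projection

**Theorem 3.** *For every $\gamma\ge3$, there is an integer $C=C(\gamma)$ such that for all integers $2\le t\le k$,*

$$\eta_\gamma(k,Ctk)\ge\frac1C\left(\frac{\log t}{\log k}\right)^{\gamma-2}.$$

The two theorems immediately give the following.

**Corollary 4.** *Fix $\gamma\ge3$ and let $k\to\infty$.*

1. *If $K=k^{1+o(1)}$, then $\eta_\gamma(k,K)\to0$. If $K\ge k^{1+\varepsilon}$ for a fixed $\varepsilon>0$, then $\eta_\gamma(k,K)=\Omega(1)$.*
2. *For every sufficiently large constant $C$,*
$$\Omega\big((\log k)^{-(\gamma-2)}\big)\le\eta_\gamma(k,Ck)\le(\log k)^{-\kappa(\gamma)+o(1)}.$$
*In particular, $\eta_3(k,Ck)=(\log k)^{-1+o(1)}$.*

For $\gamma\ge4$, we do not determine the exact exponent between $\kappa(\gamma)$ and $\gamma-2$. Our bounds concern a single hierarchical output subspace, which is what the dynamic programs in [8] return. They do not apply to signals that are already hierarchical or to other output models, and they are not lower bounds on the number of measurements.

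### 2.3 Related work

The projections in [8] combine the dynamic program of [13] with linear-size binary space partitions in the plane [3, 15]. The closest earlier lower bounds concern exact refinement. In three dimensions, the worst-case size is $\Theta(k^{3/2})$ for disjoint boxes [15] and $\Theta(k^{4/3})$ for tilings [9, 10]. Chatterjee and Goswami [4] encounter the same obstacle in their analysis of optimal regression trees. These bounds do not exclude capturing a constant fraction of the energy with $O(k)$ pieces. Splitting every box into dyadic boxes costs only a polylogarithmic factor [6], but the resulting tiling need not come from recursive cuts.

Pach and Tardos [14] asked how many disjoint objects can be extracted intact by guillotine cuts. A constant fraction can be extracted for squares [1] and for certain classes of fat objects [5]. Our lower bound has to handle more: the boxes must tile the grid, and fragments of boxes still contribute energy. The proof of Theorem 3 adapts the standard argument in this area, which groups objects by their level in an interval tree.

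Our game exploits the difference between stopping rules and tactics for processes with several time parameters [12]. Its analogue in query complexity is the gap between subcube partitions and decision trees [7, 2]. Those works bound the number of queries, whereas we bound the probability of making no superfluous query. Our encoding of checkpoints is the additive secret sharing scheme of Ito, Saito, and Nishizeki [11].

## 3 A framework for constructing hard histograms

A hierarchical partition locates a point by reading the digits of its coordinates in an adaptive order. To capture a box economically, it must read just the right number of digits on every axis. With too few digits, it does not resolve the box. With too many, it slices the box into more pieces than it can afford. We model this with a game.

Below, $\mathbb N$ includes zero. The relations $\le$ and $<$, the minimum $\wedge$, and the product $\circ$ are coordinatewise. We write $|\alpha|=\sum_i\alpha_i$, and $\mathbf 1$ is the all-ones vector.

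**Definition 5** (Maze)**.** *A maze in dimension $g$ has a finite set $\Omega$ of secrets and a finite set $F$ of labels, both nonempty. Each $\omega\in\Omega$ has a target $\alpha(\omega)\in\mathbb N^g$ and a set $S(\omega)$ of checkpoints. A checkpoint is a pair $(c,f)$ with position $c\in\mathbb N^g$, $0\ne c\le\alpha(\omega)$, and label $f\in F$. The labels within $S(\omega)$ are distinct.*

*The maze is separated if for all $\omega\ne\omega'$, some pair $(c,f)$ with $c\le\alpha(\omega)\wedge\alpha(\omega')$ belongs to exactly one of $S(\omega)$ and $S(\omega')$.*

In the game, a uniformly random secret $\omega$ is hidden from a walker. The walker starts at $0$ and increases one coordinate by 1 in each step. At position $w$, it is shown all checkpoints $(c,f)\in S(\omega)$ with $c\le w$, and nothing else. It wins if it ever visits $\alpha(\omega)$. The *value* of the maze is the largest possible winning probability. By averaging, randomization does not help the walker.

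Next, we encode a maze of dimension $\gamma$ in a grid. Let $W\geq1$ bound all target coordinates, let $p\geq2$ be even, and put

$$s=p^{|F|+1},\qquad B=sp^{|F|}=p^{2|F|+1},\qquad N=sB^W.$$

We identify $[N]$ with the lexicographically ordered strings

$$z_1y_1z_2y_2\cdots z_Wy_Wz_{W+1},\qquad z_j\in[s],\quad y_j\in\mathbb Z_p^F.$$

We call the symbols $z_j$ *spacers* and the symbols $y_j$ *digits*. A *cylinder of shape $\alpha$* is obtained by fixing the first $\alpha_i$ spacer-digit pairs on each axis $i$. It is a box that occupies a fraction $B^{-|\alpha|}$ of the grid, and we call $|\alpha|$ its *depth*.

For $c\ne0$, a point $x=(x_1,\dots,x_\gamma)$ *displays* the pair $(c,f)$ if

$$\sum_{i:\,c_i>0}y_{c_i}(x_i)[f]=0\quad\text{in }\mathbb Z_p. \tag{2}$$

For $c\le\alpha$, this property is constant on each cylinder of shape $\alpha$. A cylinder of shape $\alpha(\omega)$ is *$\omega$-marked* if the pairs it displays at positions $c\le\alpha(\omega)$ are exactly those in $S(\omega)$. In a separated maze, the marked cylinders are pairwise disjoint, because a point cannot both display and fail to display a separating pair.

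**Definition 6** (Tileable maze)**.** *A separated maze is $W$-tileable if all targets satisfy $|\alpha(\omega)|=W$ and, for every even $p$, the marked cylinders are cells of a partition of the grid into cylinders of depth at most $W$.*

The following theorem turns the value of the game into a bound on captured energy. See Appendix A.1 for the proof.

**Theorem 7.** *Consider a $W$-tileable maze in dimension $\gamma$ with label set $F$ and value $v$. Let $k,t\ge2$ be integers with*

$$k\ge2^\gamma\big(4t|F|(W+1)^\gamma\big)^{(2|F|+1)W}. \tag{3}$$

*Then there is a $k$-histogram $b$ with $\|b\|=1$ and $N\le k^2$ such that $\|P_Ub\|^2\le C_\gamma v$ for all $U\in\mathbb H_{tk}$, where $C_\gamma$ depends only on $\gamma$.*

By (3), $W$ plays the role of $\log k$ as long as there are few labels. We therefore want mazes whose value is a large negative power of $W$. We obtain them by repeating a fixed maze at finer and finer scales.

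Given a base maze, choose step vectors $\ell_1,\dots,\ell_m$ with positive integer entries and shifts $\sigma_1,\dots,\sigma_m:\Omega\to\mathbb N^g$. For a secret $(\omega_1,\dots,\omega_m)\in\Omega^m$, define

$$o_0=0,\qquad o_r=o_{r-1}+\ell_r\circ\alpha(\omega_r)+\sigma_r(\omega_r).$$

The *iterated maze* has target $o_m$. For each level $r\in[m]$ and each $(c,f)\in S(\omega_r)$, it has the checkpoint $(o_{r-1}+\ell_r\circ c,(r,f))$.

**Lemma 8.** *Suppose the base maze is separated and has value $v$, and that for every secret and every $r$,*

$$o_m<o_{r-1}+\ell_r\circ(\alpha(\omega_r)+\mathbf1). \tag{4}$$

*Then the iterated maze is separated, has $m|F|$ labels, and has value at most $v^m$.*

Finally, one spare axis makes any separated maze tileable.

**Lemma 9.** *Suppose a separated maze in dimension $g<\gamma$ has targets in $\{0,\dots,n\}^g$ and value $v$. Then there is a $gn$-tileable maze in dimension $\gamma$ with the same labels and value at most $v$.*

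We prove both lemmas in Appendix A.2.

## 4 Hard histograms in three and more dimensions

### 4.1 The permutation maze

Checkpoints are needed for separation, but each one leaks information to the walker. The next maze has $g!$ targets and leaks only about one bit per axis.

**Lemma 10.** *For $g\ge3$, there is a separated maze with targets in $\{0,\dots,g-1\}^g$ and value at most $2^{g-1}/g!$.*

*Proof.* The secrets are the permutations $\pi$ of $[g]$. The target of $\pi$ is given by $\alpha_{\pi(r)}=r-1$. Put $a_r=\alpha\wedge r\mathbf1$, and note that $a_r$ depends only on $\pi(1),\dots,\pi(r)$. Let $e_j$ be the $j$-th unit vector. For each *stage* $r\in[g-1]$, include the checkpoints

$$\big(a_r-e_j,\ (r,j)\big),\qquad j\notin\{\pi(1),\dots,\pi(r)\}.$$

Their positions are nonzero and lie between $a_{r-1}$ and $a_r$.

To check separation, let $\pi$ and $\pi'$ first differ at index $r$. Then $a_r(\pi)-e_{\pi'(r)}=a_r(\pi')-e_{\pi(r)}$, so this position lies below both targets. The secret $\pi$ has a checkpoint there with label $(r,\pi'(r))$, and $\pi'$ does not use this label.

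Now fix a deterministic walker. Let $\tau_r$ be the first time its position $w$ satisfies $w\ge a_r$. Let $E_r$ be the event that $\tau_r$ is finite and $w_{\pi(r)}=r-1$ at that time. A win implies $E_1,\dots,E_{g-1}$. No checkpoint of a stage after $r$ is shown before time $\tau_r$. Hence $E_1,\dots,E_r$ are determined by $\pi(1),\dots,\pi(r)$.

Condition on $\pi(1),\dots,\pi(r-1)$, and call the other $n=g-r+1$ axes *live*. Then $\pi(r)$ is uniform among the live axes. Consider the default path that the walker follows if it is never shown a checkpoint of stage $r$ or later. This path does not depend on $\pi(r)$.

If $E_r$ holds, a checkpoint of stage $r$ is shown by time $\tau_r$. Up to the first such moment, the walker follows the default path. At that moment, at least $n-2$ live coordinates have reached $r$, and coordinate $\pi(r)$ has not. So $\pi(r)$ is not among the first $n-2$ live axes to reach $r$ on the default path. This has conditional probability at most $2/n$. The winning probability is therefore at most $\prod_{n=2}^g(2/n)=2^{g-1}/g!$. □

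### 4.2 The majority maze

In low dimensions, a different maze is stronger. Let $g=2j+1$ with $j\geq1$, and let $\Omega\subseteq[L]^g$. For $A\subseteq[g]$, let $\omega_A$ agree with $\omega$ on $A$ and vanish elsewhere. The *majority maze* on $\Omega$ has targets $\alpha(\omega)=\omega$ and checkpoints $(\omega_A,A)$ for all $A$ with $|A|=j+1$.

**Lemma 11.** *The majority maze is separated. Its value is at most $g2^gL^{-j}$ for $\Omega=[L]^g$. For $g=3$ and $\Omega=\{\omega\in[L]^3:\omega_1+\omega_2=L+1\}$, its value is at most $5/L$.*

*Proof.* Let $\omega\ne\omega'$. After swapping them if necessary, the inequality $\omega_i<\omega'_i$ holds at least as often as $\omega_i>\omega'_i$. The first then holds at least once, and the second at most $j$ times. So some $A$ of size $j+1$ has $\omega_A\le\omega'_A$ and $\omega_A\ne\omega'_A$. The pair $(\omega_A,A)$ separates the two secrets.

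Fix a deterministic walker and consider its default path when nothing is shown. In a winning run, the first checkpoint $(\omega_A,A)$ appears at a position $w$ on this path with $\omega_A\le w\le\omega$. Hence $w_A=\omega_A$. The projection of the default path onto the axes in $A$ is a chain, so it contains at most $(j+1)L$ points of $[L]^A$. For $\Omega=[L]^g$, a union bound over $A$ gives the first claim.

In the second case, the sets $\{1,3\}$ and $\{2,3\}$ contribute at most $2/L$ each by the same argument. For $A=\{1,2\}$, the vector $\omega_A$ is uniform on an antichain of size $L$. A chain meets this antichain at most once, which contributes $1/L$. □

In three dimensions there is no spare axis for Lemma 9. Instead, we take longer steps on two of the axes and use the room within these steps to pay for the tiling. Appendix B contains the proof.

**Lemma 12.** *For all $L\ge2$ and $m\ge1$, there is a $W$-tileable maze in dimension 3 with $W\le2L(2L+2)^m$, with $3m$ labels, and with value at most $(5/L)^m$.*

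### 4.3 Proof of Theorem 2

In this proof, constants may depend on $\gamma$ and $\delta$. Write $\kappa=\kappa(\gamma)$. We claim that there is an integer $q\ge2$ such that for every $m\ge1$, some $W$-tileable maze in dimension $\gamma$ has

$$W=O(q^m),\qquad|F|=O(m),\qquad v\le q^{-m(\kappa-\delta/2)}. \tag{5}$$

For $\gamma=3$, this follows from Lemma 12 with $q=2L+2$ and $L$ a sufficiently large constant.

For $\gamma\ge4$, we choose the base maze that corresponds to the larger term in the definition of $\kappa$:

- the permutation maze with $g=q=\gamma-1$, or
- the majority maze on $[L]^g$ with $j=\lfloor\gamma/2\rfloor-1$, $q=L+1$, and $L$ a sufficiently large constant.

In both cases $g<\gamma$, the targets lie in $\{0,\dots,q-1\}^g$, and the value is at most $q^{-(\kappa-\delta/2)}$. Iterate with $\ell_r=q^{m-r}\mathbf1$ and no shifts. The levels after $r$ add at most $q^{m-r}-1$ to each coordinate, so (4) holds. Lemmas 8 and 9 now give (5).

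Let $\Lambda=\log k/\log(t\log k)$. There is a constant $C_0\ge1$ such that, whenever $q^m\le\log k$, the logarithm of the right side of (3) is at most $C_0mq^m\log(t\log k)$. Choose the largest $m\ge1$ with $C_0mq^m\le\Lambda$. If there is no such $m$, then $\Lambda$ is bounded and the theorem holds for any nonzero constant array.

Otherwise $q^m\le\Lambda\le\log k$, so (3) holds. Maximality of $m$ gives $q^m=\Omega(\Lambda/\log\Lambda)$. Theorem 7 then yields a unit vector $b$ with

$$\|P_Ub\|^2=O\big((\log\Lambda/\Lambda)^{\kappa-\delta/2}\big)=O\big(\Lambda^{-(\kappa-\delta)}\big)$$

for all $U\in\mathbb H_{tk}$. □

## A Proofs for the framework

### A.1 From mazes to histograms

*Proof of Theorem 7.* Let $p$ be the largest even integer for which $B=p^{2|F|+1}$ satisfies $2^\gamma B^W\le k$. By (3),

$$p\ge2t|F|(W+1)^\gamma\ge(2|F|+1)W. \tag{6}$$

Maximality of $p$ gives $k<2^\gamma B^W(1+2/p)^{(2|F|+1)W}\le2^\gamma e^2B^W$. Also, $N=sB^W\le k^2$.

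**Two distributions.** Let $\nu$ be the law of $(\omega,x)$, where $\omega$ is uniform and $x$ is uniform among the points that display all of $S(\omega)$. The labels in $S(\omega)$ are distinct, so these points form a fraction $p^{-|S(\omega)|}$ of the grid.

For a uniformly random grid point, the sums in (2) for different labels involve disjoint variables. Two sums with the same label and different positions are independent and uniform, since one contains a variable that the other does not. Consequently, under $\nu$ and given $\omega$, each pair outside $S(\omega)$ is displayed with probability $1/p$. By a union bound and (6), $x$ lies in an $\omega$-marked cylinder with conditional probability at least $1-|F|(W+1)^\gamma/p\ge1/2$.

Let $\mu$ be the law of $(\omega,x)$, where $\omega$ is uniform and $x$ is uniform in the union of the $\omega$-marked cylinders. We also write $\mu$ for its marginal on the grid. The preceding bound shows that

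$$\mu\le2\nu\qquad\text{and}\qquad\mu(R)\le2p^{|F|}B^{-W}\ \text{ for every marked cylinder }R. \tag{7}$$

**The histogram.** Each side $R_i$ of a marked cylinder $R$ has even length. Let $h_{R_i}$ be $+1$ on its first half and $-1$ on its second half. Define

$$b_x=\sqrt{\mu(x)}\prod_{i=1}^\gamma h_{R_i}(x_i)\qquad\text{for }x\in R,$$

and set $b_x=0$ outside the marked cylinders. Then $\|b\|=1$. The partition in Definition 6 has at most $B^W$ cells, since each occupies at least a fraction $B^{-W}$ of the grid. Moreover, $\mu$ is constant on each marked cylinder. So $b$ is a histogram with at most $2^\gamma B^W\le k$ pieces.

**Only corners contribute.** Fix a hierarchical partition with at most $tk$ cells, and let $U$ be its subspace. A cell $C$ and a marked cylinder $R$ form a *corner pair* if they intersect and $R_i\not\subseteq C_i$ for every $i$. In that case, each $R_i$ contains an endpoint of $C_i$, so $R$ contains a corner of $C$. The marked cylinders are disjoint, so there are at most $2^\gamma tk$ corner pairs.

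For any other pair, the sum of $b$ over $C\cap R$ vanishes: either the intersection is empty, or one factor $h_{R_i}$ is summed over all of $R_i$. Applying the Cauchy–Schwarz inequality to each term of (1) gives

$$\|P_Ub\|^2\le\sum_{\text{corner pairs }(C,R)}\mu(C\cap R). \tag{8}$$

**Reading a point.** Consider a reader who locates $x$ in the partition tree. At a cut on axis $i$, the reader inspects further symbols of $x_i$ only until the known prefix determines the side of the cut. On arrival at the cell $C$, it has read, on each axis $i$, the shortest prefix whose interval is contained in $C_i$. Let $w_i(x)$ be the number of digits in this prefix, not counting spacers.

Let $(C,R)$ be a corner pair, let $R$ have shape $\alpha$, and let $x\in C\cap R$. Since $R_i\not\subseteq C_i$, the reader inspects more than the first $\alpha_i$ pairs on axis $i$. The next spacer divides $R_i$ into $s$ equal intervals, and at most two of them meet $C_i$ without being contained in it. Unless $x_i$ lies in one of these two, the reader stops after that spacer, and $w_i(x)=\alpha_i$.

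So the points of $C\cap R$ with $w(x)\ne\alpha$ have $\mu$-measure at most $2\gamma\mu(R)/s$. By (7), this is at most $4\gamma/(pB^W)$. Substituting into (8) and using $\mu\le2\nu$, we obtain

$$\|P_Ub\|^2\le2\Pr_\nu[w(x)=\alpha(\omega)]+\frac{4\gamma\,2^\gamma tk}{pB^W}. \tag{9}$$

**Simulating the reader.** A walker can simulate the reader under $\nu$. It supplies uniformly random spacers. When the reader requests the next digit on axis $i$, the walker takes a step on that axis. For each newly shown checkpoint $(c,f)$, the requested digit is the last missing term of (2), and the walker chooses its $f$-entry to make the sum zero. All other entries are uniformly random.

Each label carries at most one constraint, and any proper subset of the terms in that constraint is uniformly distributed. The simulation therefore has the correct distribution. If the reader ends with $w(x)=\alpha(\omega)$, the walker wins. Hence the probability in (9) is at most $v$.

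By (6) and $k\le2^\gamma e^2B^W$, the last term of (9) is $O((W+1)^{-\gamma})$. This is $O(v)$, because walking to the most likely target wins with probability at least $(W+1)^{-\gamma}$. □

### A.2 Iteration and the spare axis

*Proof of Lemma 8.* Suppose two secrets first differ at level $r$. They have the same $o_{r-1}$. Let $(c,f)$ separate their $r$-th components in the base maze. Then $(o_{r-1}+\ell_r\circ c,(r,f))$ lies below both targets and is a checkpoint of exactly one of the secrets. So the iterated maze is separated.

Fix a deterministic walker, and let $\tau_r$ be the first time its position satisfies $w\ge o_r$. Let $E_r$ be the event that $\tau_r$ is finite and, at that time,

$$w<o_{r-1}+\ell_r\circ(\alpha(\omega_r)+\mathbf1).$$

By (4), a win implies $E_1,\dots,E_m$. All checkpoints of levels after $r$ have positions at least $o_r$. Hence the path up to time $\tau_r$ and the events $E_1,\dots,E_r$ are determined by $\omega_1,\dots,\omega_r$.

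Fix $\omega_1,\dots,\omega_{r-1}$ such that $\tau_{r-1}$ is finite. From that time on, define the coarse position $u$ by

$$u_i=\big\lfloor(w_i-o_{r-1,i})/\ell_{r,i}\big\rfloor.$$

The level-$r$ checkpoint that comes from $(c,f)$ is visible exactly when $c\le u$. So a walker in the base maze with secret $\omega_r$ can move to the initial value of $u$ and then simulate the given walker up to time $\tau_r$, keeping its own position equal to $u$. On the event $E_r$, it reaches $u=\alpha(\omega_r)$. Thus $E_r$ has conditional probability at most $v$, and multiplying over $r$ proves the lemma. □

*Proof of Lemma 9.* Pad all targets and checkpoint positions with zeros. Then replace coordinate $g+1$ of each target $\alpha$ by $gn-|\alpha|$. The new maze is separated, and its targets have depth $gn$. Steps on the new axes reveal nothing, so the value does not increase.

Consider the cylinders that would be marked for the zero-padded targets, before the replacement. They are disjoint by separation. Each is a union of cylinders of shape $(n,\dots,n,0,\dots,0)$, with $g$ nonzero entries. Their complement can therefore be partitioned into cylinders of that shape, which have depth $gn$. Now subdivide each of the former cylinders along axis $g+1$ until its depth is $gn$. Every marked cylinder of the new maze is a cell of the resulting partition. □

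## B Proof for three dimensions

*Proof of Lemma 12.* We iterate the majority maze on $\Omega=\{u\in[L]^3:u_1+u_2=L+1\}$. Let $q=2L+2$ and $Y_r=q^{m-r}$, and choose

$$\ell_r=(2L,2L,1)\,Y_r,\qquad\sigma_r(u)=(L-u_3,0,0)\,Y_r.$$

**The value.** A level $r'$ adds at most $(2L^2+L)Y_{r'}=L(q-1)Y_{r'}$ to each of the first two coordinates, and at most $LY_{r'}$ to the third. So the levels after $r$ together add less than $LY_r$ to each of the first two coordinates and less than $Y_r$ to the third. The shift at level $r$ adds at most $(L-1)Y_r$ to the first coordinate. Hence (4) holds. By Lemmas 8 and 11, the iterated maze is separated, has $3m$ labels, and has value at most $(5/L)^m$.

Because of the shift, level $r$ adds exactly $D_r=(2L(L+1)+L)Y_r$ to the depth, for every $u$. Put $W_r=D_1+\dots+D_r$. All targets then have depth $W=W_m\le2Lq^m$.

**The tiling.** We inductively construct partitions into cylinders of depth at most $W_r$, in which some cells are *active*. An active cell is associated with a sequence $(\omega_1,\dots,\omega_r)$ and has the corresponding shape $o_r$. We maintain that every marked cylinder lies in an active cell associated with the first $r$ components of its secret. For $r=0$, the whole grid is the only cell, and it is active.

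Let $Q$ be an active cell of shape $o=o_{r-1}$. A subcylinder of $Q$ has *coarse shape* $c$ if its shape is $o+\ell_r\circ c$. For $u\in\Omega$, call a subcylinder of coarse shape $u$ *good* if, for all $0\ne c\le u$ and all base labels $f$, it displays $(o+\ell_r\circ c,(r,f))$ exactly when $(c,f)\in S(u)$. Good cylinders are pairwise disjoint because the base maze is separated. Each marked cylinder in $Q$ lies in a good cylinder of coarse shape $\omega_r$.

Subdivide each good cylinder of coarse shape $u$ by fixing $(L-u_3)Y_r$ further pairs on the first axis. The resulting cylinders have shape $o_r$ and depth $W_r$. They are the new active cells.

It remains to tile the rest of $Q$. First divide $Q$ into slabs of coarse shape $(0,0,L)$. Within one slab, call the nonempty intersections with good cylinders *obstacles*. They are disjoint and have coarse shapes $(u_1,u_2,L)$ with $u_1+u_2=L+1$. We split the slab recursively, maintaining that every obstacle that meets a piece is contained in it.

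Consider a piece of coarse shape $(a_1,a_2,L)$ with $a_1+a_2\le L$. It cannot contain both an obstacle with $u_1=a_1$ and an obstacle with $u_2=a_2$. Indeed, these would be distinct because $a_1+a_2<L+1$. They would also intersect, since one spans the piece along axes 1 and 3 and the other spans it along axes 2 and 3. So there is an axis $i\in\{1,2\}$ such that all obstacles in the piece have $u_i>a_i$. Splitting the piece to increase $a_i$ by one preserves the invariant.

We stop when $a_1+a_2=L+1$. Every piece now has depth $W_r$, as does every obstacle. So each piece either equals an obstacle or meets none. The pieces of the second kind tile the rest of $Q$, and they become inactive cells.

After level $m$, each marked cylinder lies in an active cell of the same shape, and hence equals that cell. The maze is therefore $W$-tileable. □

## C Proof of the positive result

We use the following planar result.

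**Fact 13** ([3, 15])**.** *For any $n\geq1$ pairwise disjoint rectangles in a two-dimensional grid, there is a hierarchical partition with $O(n)$ cells in which each rectangle is a union of cells.*

*Proof of Theorem 3.* Fix $b$ and a partition into at most $k$ boxes that maximizes (1). We call the term of a box in (1) its energy. Subdividing a box cannot decrease the total energy. Let

$$a=\lceil t^{1/(\gamma-2)}\rceil\ge2,\qquad h=\lceil\log_a(2k)\rceil=O(\log k/\log t).$$

On each of the first $\gamma-2$ axes, the box boundaries define at most $2k$ elementary intervals. Make these, in order, the leaves of a tree with at most $a$ children per node and all leaves at depth $h$. We identify each node with the union of its leaves.

Consider a side of a box on such an axis. If it is a leaf, keep it. Otherwise, split it along the children of the lowest node that contains it. This gives at most $a$ parts, each a prefix or a suffix of a node of depth between $1$ and $h$. The *type* of a part records this depth and whether the part is a prefix or a suffix, with ties resolved as prefix.

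Splitting all boxes in this way gives at most $ka^{\gamma-2}\le2^\gamma tk$ fragments, with at most $(2h)^{\gamma-2}$ type vectors. The fragments of some type vector carry at least a fraction $(2h)^{-(\gamma-2)}$ of the optimal energy. Keep only these fragments, and let $n$ be their number.

Now process the first $\gamma-2$ axes in turn. In each current region, cut at both ends of every node of the recorded depth that contains the side of a fragment in that region. This uses $O(n)$ cuts per axis and cuts no fragment.

In each resulting region, the projections of the fragments onto the first $\gamma-2$ axes have a common point, because on each axis they are all prefixes or all suffixes of the same node. The fragments are disjoint, so their projections onto the last two axes are disjoint. Apply Fact 13 to these projections and extend the cuts through the region. Each resulting cell meets at most one fragment, and at most $2(\gamma-2)$ further cuts isolate the intersection.

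We obtain a hierarchical partition with $O(n)=O(tk)$ cells in which every retained fragment is a union of cells. It captures at least a fraction $(2h)^{-(\gamma-2)}=\Omega\big((\log t/\log k)^{\gamma-2}\big)$ of the optimal energy. □
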